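\documentclass[11pt,reqno]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gd}{\mathcal{G}_{\mathsf{d}}}
\newcommand{\op}{o_{\mathsf{p}}}
\newcommand{\Op}{O_{\mathsf{p}}}

\begin{document}

\title{A ring law for randomly weighted sparse non-Hermitian matrices near criticality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Z$ be the $n\times n$ matrix of an Erd\H{o}s-R\'enyi digraph with i.i.d.\ edge weights $Y$ and edge probability $p=(1+\eps)/n$, where $\eps\to0$ and $\eps^3n\to\infty$. We assume that $\log|Y|$ has finite positive variance and that $Y$ obeys a logarithmic anticoncentration bound, as Gaussian and Weibull weights do. We show that $Z$ has $(2+\op(1))\eps^2n$ nonzero eigenvalues, and that they concentrate on a ring of radius $e^{\E\log|Y|}$ and width of order $\sqrt\eps$. The radial profile of the ring converges to a universal law, which we identify through a Fisher-KPP equation with a reflected term. For the same weights in the critical window, the rescaled nonzero spectrum converges to a random measure on countably many concentric circles.
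\end{abstract}

\maketitle

\section{Introduction}

The spectrum of a sparse non-Hermitian random matrix changes its nature when the density $p=d/n$ of nonzero entries crosses $1/n$. For fixed $d<1$, every nonzero eigenvalue comes from one of a few short cycles of the underlying digraph. Coste \cite{co21} found the limit of these eigenvalues for unweighted digraphs, and Han \cite{h24} showed that with general weights the spectral radius is either zero or of order one. In the unweighted case, Sah, Sahasrabudhe and Sawhney \cite{sss23} proved that the empirical spectral measure converges for every fixed $d$, with limit $\delta_0$ when $d\le1$. For $d>1$, Coste and Zhu \cite{cz26} recently showed that the support of the limit has outer radius $\sqrt d$, as the cavity method predicts \cite{mnr19}. No explicit expression for this limit is known.

These results are for fixed $d$, and they do not describe how a bounded number of nonzero eigenvalues grows into a two-dimensional bulk. Han's argument reads the spectral radius off the weights along cycles and stops at $d=1$. A remark in \cite{h24} suggests that the spectrum is governed by the phase transition of the digraph. We therefore ask: \emph{as the giant strongly connected component emerges, how many eigenvalues leave the origin, and where do they go?} In this paper we answer this question, for a broad class of weights, in the critical window and throughout the barely supercritical regime.

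Let $Z$ be the $n\times n$ matrix with entries $Z_{ij}=X_{ij}Y_{ij}$. Here all variables are independent, $X_{ij}\sim\mathrm{Bernoulli}(p)$, and the $Y_{ij}$ are copies of a real or complex random variable $Y$ whose law does not depend on $n$. We assume throughout that
\begin{gather}
\Prob(Y=0)=0,\qquad m:=\E\log|Y|\in\R,\qquad \sigma^2:=\operatorname{Var}(\log|Y|)\in(0,\infty),\tag{A1}\label{A1}\\
C_Y:=\sup_{\zeta\in\mathbb C}\E\log^-|1-\zeta Y|<\infty.\tag{A2}\label{A2}
\end{gather}
Condition \eqref{A2} holds whenever $\log|Y|$ has a bounded density, because $|1-\zeta Y|\ge|1-|\zeta Y||$ and $t\mapsto\log^-|1-e^t|$ is integrable. This covers Gaussian and uniform weights, and Weibull weights with $\Prob(|Y|>t)=e^{-ct^\alpha}$. We do not assume that $Y$ is centered or integrable.

Given a scale $\eps>0$, we record the nonzero eigenvalues of a matrix $Z$, with algebraic multiplicity, in the measure
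\[
\mathcal N_\eps(Z):=\sum_{\lambda\ne0}\delta_{\left(\frac{\log|\lambda|-m}{\sigma\sqrt\eps},\ \arg\lambda\right)}
\]
on the cylinder $\R\times(\R/2\pi\mathbb Z)$. Its limit is described by the following functions.

\begin{definition}\label{def:front}
A \emph{front with speed $x$} is a nonincreasing $C^2$ function $F:\R\to[0,1]$ with $F(-\infty)=1$ and $F(\infty)=0$ such that
\begin{equation}\label{ode}
\tfrac12F''(t)+xF'(t)+F(t)\bigl(1-F(t)-2F(-t)\bigr)=0.
\end{equation}
\end{definition}

\begin{theorem}\label{front theorem}
For every $x<\sqrt2$ there is a unique front $F_x$ with speed $x$. The function
\[
\Psi(x):=-\int_\R F_x'(t)F_x(-t)\,dt
\]
is positive and continuous on $(-\infty,\sqrt2)$, and
\[
\Psi(x)=\frac12-\frac1{12x^2}+O(x^{-4})\quad(x\to-\infty),\qquad
\log\Psi(x)\sim-\frac{\sqrt2\,\pi}{\sqrt{2-x^2}}\quad(x\uparrow\sqrt2).
\]
\end{theorem}

We set $\Psi=0$ on $[\sqrt2,\infty)$ and write $\mathrm{Unif}$ for the uniform probability measure on $\R/2\pi\mathbb Z$. Our main result is the following.

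\begin{theorem}\label{main}
There is a probability measure $\nu$ on $\R$ with $\nu((x,\infty))=2\Psi(x)$. Suppose that \eqref{A1} and \eqref{A2} hold and that $p=(1+\eps)/n$, where $\eps\to0$ and $\eps^3n\to\infty$. Then
\[
\frac{\mathcal N_\eps(Z)}{2\eps^2n}\longrightarrow\nu\otimes\mathrm{Unif}
\]
weakly in probability. In particular, $Z$ has $(2+\op(1))\eps^2n$ nonzero eigenvalues, and the proportion of zero eigenvalues in the block of the largest strongly connected component tends to $1/2$ in probability.
\end{theorem}

So the bulk does not grow out of the origin. It first appears as a thin ring at the geometric mean of the weights, and its profile depends on neither $Y$ nor the rate at which $\eps\to0$. The profile is very asymmetric. It has no atoms, its inner tail is $\nu((-\infty,x])\sim1/(6x^2)$, and it vanishes to infinite order at its outer edge $\sqrt2$.

\subsection{Critical window, $p=1/n+\tau n^{-4/3}$}

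Here the strongly connected components, rescaled by $n^{-1/3}$, converge to finite directed multigraphs $\mathcal C_1,\mathcal C_2,\dots$ with edge lengths $L_e$ (Theorem \ref{GS}). A \emph{packing} in a digraph is a possibly empty union of vertex-disjoint directed cycles. Attach independent standard Gaussians $N_e$ to the edges and put
\[
M_i(x):=\max_{C\text{ packing in }\mathcal C_i}\ \sum_{e\in C}\bigl(\sqrt{L_e}\,N_e-xL_e\bigr).
\]
This function is convex and piecewise linear, so $M_i''$ is a measure with finitely many atoms.

\begin{theorem}\label{window}
Suppose that \eqref{A1} and \eqref{A2} hold and that $p=1/n+\tau n^{-4/3}$ with $\tau\in\R$ fixed. Then $\sum_iM_i''$ is almost surely a finite measure, and
\[
n^{-1/3}\mathcal N_{n^{-1/3}}(Z)\longrightarrow\Bigl(\sum_{i\ge1}M_i''\Bigr)\otimes\mathrm{Unif}
\]
in distribution for the weak topology.
\end{theorem}

\begin{remark}
Our assumptions exclude weights with atoms and weights of constant modulus. In particular we do not treat the unweighted digraph, for which a near-circle of eigenvalues at $d=1$ was seen numerically in \cite{co21}. Our theorems also concern the bulk of the nonzero spectrum and not its extreme points, since short cycles can produce eigenvalues far from the ring.
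\end{remark}

\subsection{Methods and related work}

Near criticality, cycles are concatenations of unbranched paths with length of order $1/\eps$. The products of weights along these paths differ so much in size that the characteristic polynomial is, on the logarithmic scale, close to its largest term. This replaces the usual estimates on small singular values by an optimization over packings. Such tropical approximations are known for eigenvalues of matrix polynomials \cite{abg16} and for roots of random polynomials \cite{kz13}.

To solve the optimization problem we contract the digraph to a cubic kernel, as in \cite{dklp11} for graphs and \cite{pw13} for digraphs. We then follow Aldous's objective method \cite{al01}, which was developed for matchings in sparse graphs in \cite{elmp24}. A cycle must close up, and local convergence cannot see this. We supply the missing global information by an expansion estimate for the kernel, which makes the dual variables tight.

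Equation \eqref{ode} is the distributional recursion of the objective method. Our uniqueness proof for it uses the sliding method \cite{bn91}. The singularity of $\Psi$ at $\sqrt2$ has the same form as that of the survival probability of near-critical branching Brownian motion with absorption \cite{bbs11}.

\subsection{Notations}

We write $\Gd(n,p)$ for the digraph of $X$, with loops allowed. The symbols $\op$ and $\Op$ refer to convergence and boundedness in probability. Weak convergence of finite measures is tested against bounded continuous functions. We put $t^+=\max(t,0)$ and $\log^-t=(-\log t)^+$. An edge $e$ has tail $e^-$ and head $e^+$. For a function $\phi$ on vertices, $\nabla\phi(e):=\phi(e^+)-\phi(e^-)$, and $\phi^K$ is the truncation of $\phi$ to $[-K,K]$. A \emph{split} is a vertex with in-degree $1$ and out-degree $2$, and a \emph{merge} is a vertex with in-degree $2$ and out-degree $1$.

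\subsection{Organization of paper}

Section 2 collects the results that we quote. Theorems \ref{front theorem}, \ref{main} and \ref{window} are proved in Sections 3, 4 and 5, respectively.

\section{Backgrounds}

\subsection{Structure of $\Gd(n,p)$ near criticality}

The next two theorems concern the digraph with its loops removed. Removing loops does not change the vertex sets of the strongly connected components.

\begin{theorem}[\cite{ls09}]\label{LS}
If $np=1+\eps$ with $\eps\to0$ and $\eps^3n\to\infty$, then the largest strongly connected component has $(4+\op(1))\eps^2n$ vertices.
\end{theorem}

List the nontrivial strongly connected components as $C_1(n),C_2(n),\dots$ by decreasing size. View them as multigraphs with edge lengths by suppressing vertices of in- and out-degree one, so that a cycle becomes a loop. Pad the list with loops of length zero. The distance between two such multigraphs is the infimum, over isomorphisms, of the largest discrepancy of edge lengths. It is infinite if there is no isomorphism.

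\begin{theorem}[{\cite[Theorem 1.3 and the paragraph after it]{gs23}}]\label{GS}
If $p=1/n+\tau n^{-4/3}$, then $(n^{-1/3}C_i(n))_{i\geq1}$ converges in distribution to a sequence $(\mathcal C_i)_{i\geq1}$, with respect to the sum over $i$ of these distances. Almost surely the limit has finite total length, and all but finitely many of the $\mathcal C_i$ are loops.
\end{theorem}

\subsection{Determinants and packings}

Let $Z_D$ be the matrix of a finite digraph $D$ with edge weights $Y_e$. Decomposing permutations into cycles gives
\begin{equation}\label{det}
\det(I-Z_D/z)=\sum_{C\text{ packing}}(-1)^{\#\text{cycles of }C}\prod_{e\in C}\frac{Y_e}{z}.
\end{equation}
Hence the nonzero eigenvalues depend only on the edges that lie on cycles. Their number is at most the largest number of edges in a packing.

\subsection{Circulations}

Suppose that every vertex of a directed multigraph is a split or a merge. Then its packings are exactly its $\{0,1\}$-valued circulations. The polytope of $[0,1]$-valued circulations has integral vertices \cite{sch03}, so linear programming duality gives
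\begin{equation}\label{dual}
\max_{C\text{ packing}}\sum_{e\in C}w_e=\min_\phi\sum_e\bigl(w_e+\nabla\phi(e)\bigr)^+
\end{equation}
for all real weights $w_e$. The minimum is over real functions on the vertices.

\section{Proof of Theorem \ref{front theorem}}

Write $G(t)=F(-t)$. A solution of \eqref{ode} on a symmetric interval satisfies
\[
\tfrac12F''+xF'+F(1-F-2G)=0,\qquad \tfrac12G''-xG'+G(1-G-2F)=0.
\]
Differentiation shows that
\[
\mathcal H:=\tfrac12F'G'+FG(1-F-G)
\]
is constant. Suppose that $0\le F\le1$. Every unit interval contains a point with $|F'|\le1$, so the equation bounds $F'$, $F''$ and $F'''$, locally uniformly in $x$. If moreover $F$ is monotone on $\R$, then $F'$ and $F''$ vanish at $\pm\infty$. In particular $\mathcal H=0$ for a front.

We may also write \eqref{ode} as
\begin{equation}\label{resolvent}
\tfrac12F''+xF'-3F=-3h_F,\qquad h_F:=\tfrac13(2F-F^2)+\tfrac23F(1-G).
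\end{equation}
Let $L$ be exponential with rate $3$, let $N$ be an independent standard Gaussian, and put $w=\sqrt L\,N-xL$. For a front, the resolvent formula for Brownian motion with drift turns \eqref{resolvent} into $F(t)=\E h_F(t-w)$. Thus $0<F<1$. If $A,A_1,A_2$ are independent with tail function $F$, the same identity reads
\begin{equation}\label{rde}
A\overset{d}{=}w+a,\qquad a=\begin{cases}\max(A_1,A_2)&\text{with probability }1/3,\\ \min(A_1,-A_2)&\text{with probability }2/3,\end{cases}
\end{equation}
where $a$ and $w$ are independent. In this notation,
\begin{equation}\label{psi}
\Psi(x)=\Prob(A_1+A_2>0).
\end{equation}

\subsection{Existence}

\begin{lemma}\label{compact}
Let $x_j\to x<\sqrt2$ and $K_j\to\infty$. Let $F_j:(-K_j,K_j)\to(0,1]$ be nonincreasing solutions of \eqref{ode} with speeds $x_j$ and with $\mathcal H\le0$. Then a subsequence converges locally uniformly to a front with speed $x$.
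\end{lemma}

\begin{proof}
A subsequence converges in $C^2_{\rm loc}$ to a nonincreasing solution $F$ with $\mathcal H\le0$. Its limits $\alpha=F(-\infty)\ge\beta=F(\infty)$ satisfy $\alpha(1-\alpha-2\beta)=\beta(1-\beta-2\alpha)=0$. So $F$ is a front, or $F\equiv1/3$, or $F\equiv0$. The second case is impossible because it has $\mathcal H=1/27$.

Suppose that $F\equiv0$. Choose $y\in(x^+,\sqrt2)$ and $\eta>0$ with $c:=2-2\eta-y^2>0$. Since $F_j'\le0$, on any fixed interval we eventually have $\frac12F_j''+yF_j'+(1-\eta)F_j\le0$. The positive function $u=e^{yt}F_j$ then satisfies $u''+cu\le0$. By Sturm comparison this is impossible on an interval longer than $\pi/\sqrt c$.
\end{proof}

Fix $K$, and let $\mathcal F$ be the closed convex set of continuous nonincreasing functions on $[-K,K]$ with boundary values $1$ and $0$. If $F\in\mathcal F$, then $h_F\in\mathcal F$. Let $\zeta^t$ be a Brownian motion with drift $x$, started at $t$ and stopped at $\pm K$, and put $\widetilde F(t)=\E h_F(\zeta^t_L)$. This function solves $\frac12\widetilde F''+x\widetilde F'-3\widetilde F=-3h_F$ with boundary values $1$ and $0$. It is positive on $(-K,K)$, and it is nonincreasing by monotone coupling.

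The map $F\mapsto\widetilde F$ is therefore a continuous self-map of $\mathcal F$ whose image is bounded in $C^1$. By Schauder's theorem it has a fixed point, which solves \eqref{ode}. Evaluating $\mathcal H$ at $t=K$ gives $\mathcal H=\frac12F'(K)G'(K)\le0$. Letting $K\to\infty$ in Lemma \ref{compact} produces a front.

\subsection{Uniqueness and continuity}

For a front $F$, both coordinates of $u=(F,1-G)$ decrease from $1$ to $0$. They satisfy $\frac12u_i''\pm xu_i'+g_i(u)=0$, where
\[
g_1(u)=u_1(2u_2-u_1-1),\qquad g_2(u)=(1-u_2)(2u_1-u_2).
\]
When $0<u_i<1$, the function $g_i$ is strictly increasing in the other coordinate. Both $g_i$ have derivative $-1$ in the direction $(1,3)$ at $(0,0)$, and in the direction $(3,1)$ at $(1,1)$.

Let $\tilde u$ come from another front $\tilde F$ with the same speed, and put $u^s=u(\cdot-s)$. We claim that for a large fixed $T$ and all $s\ge0$, the inequality $u^s\ge\tilde u$ on $[-T,T]$ implies the same inequality on $\R$. Let $\eta\ge0$ be minimal such that $u^s\ge\tilde u-\eta(1,3)$ on $[T,\infty)$. It is small when $T$ is large, uniformly in $s$. If $\eta>0$, equality holds in some coordinate $i$ at some $t>T$. This is a local minimum of $u^s_i-\tilde u_i$, so the equation gives $g_i(u^s)\le g_i(\tilde u)$ at $t$. But at the same point
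\[
g_i(u^s)\ge g_i(\tilde u-\eta(1,3))>g_i(\tilde u).
\]
Hence $\eta=0$. The half-line $(-\infty,-T]$ is handled in the same way with the direction $(3,1)$, which proves the claim.

It follows that $u^s\ge\tilde u$ for large $s$. Take the least such $s\ge0$, and suppose that $s>0$. By the claim, some coordinate $z_i$ of $z=u^s-\tilde u\geq0$ vanishes somewhere in $[-T,T]$. We have $\frac12z_i''\pm xz_i'+cz_i=-c'z_{3-i}$ for bounded functions $c$ and $c'>0$. The strong maximum principle gives $z_i\equiv0$, and then $z\equiv0$. This means $F(t-s)=\tilde F(t)=F(t+s)$ for all $t$, which is absurd. So $s=0$ and $F\ge\tilde F$. By symmetry $F=\tilde F$.

Uniqueness and Lemma \ref{compact} show that $F_x$ depends continuously on $x$. By \eqref{psi}, $\Psi$ is continuous and $\Psi(x)\ge F_x(0)^2>0$.

\subsection{The inner tail}

Let $x=-k<0$, and put $y=-F'/F\ge0$ and $\Delta=1-F-G$. The identity $\mathcal H=0$ and equation \eqref{ode} give
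\[
\Delta(t)=\tfrac12y(t)y(-t)\ge0,\qquad y'=y^2+2ky+2\Delta-2G.
\]
If $y$ ever exceeded $1/k$, it would satisfy $y'\ge y^2$ from then on and blow up. Hence $y\le1/k$, $\Delta\le1/(2k^2)$ and $0\le G'\le1/k$. Uniformly in $t$, as $k\to\infty$,
\[
y(t)=\int_0^\infty e^{-2ks}(2G-2\Delta-y^2)(t+s)\,ds=\frac{G(t)}k+O(k^{-3}).
\]
Thus $\Delta=F(1-F)/(2k^2)+O(k^{-4})$, and
\[
\frac12-\Psi(x)=\int_\R(-F')\Delta\,dt=\frac1{12k^2}+O(k^{-4}).
\]

\subsection{The outer edge}

Let $x\uparrow\sqrt2$, and put $\omega=\sqrt{2-x^2}$ and $\chi=x+F'/F$. Then
\begin{equation}\label{riccati}
\chi'=V-\omega^2-\chi^2,\qquad V:=2F+4G.
\end{equation}
Choose $T$ with $F(-T)=\omega$. On $(-\infty,-T]$ and on $[T,\infty)$ we have $\chi'\ge\omega-\chi^2$. If $\chi>-\sqrt\omega$ somewhere on $[T,\infty)$, then $\chi$ is eventually positive and tends to $\sqrt{4-\omega^2}>x$, contradicting $F'\le0$. If $\chi<\sqrt\omega$ somewhere on $(-\infty,-T]$, then $\chi$ is negative near $-\infty$, contradicting $\chi(-\infty)=x$. Therefore $T>0$, $\chi(-T)\ge\sqrt\omega$ and $\chi(T)\le-\sqrt\omega$. Since $(\arctan(\chi/\omega))'\ge-\omega$, we obtain $2\omega T\ge\pi-o(1)$.

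By comparison, the inequality $\chi'\le k^2-\chi^2$ on an interval implies $|\chi|\le k+1/\varrho$, where $\varrho$ is the distance to its endpoints. We apply this with $k^2=6$ on $\R$ and with $k^2=6\omega$ on $(-T,T)$. Integrating $F'/F=\chi-x$ then gives
\begin{equation}\label{decay}
\log F(t)=\log\omega-(x+O(\sqrt\omega))(t+T)+O(\log(2+t+T)),\qquad|t|\le T.
\end{equation}
So $V\le6\omega^3$ for $|t|\le T-C\log(1/\omega)$, with a suitable constant $C$. On that interval $\chi'\le-\omega^2(1-6\omega)-\chi^2$, so its length is at most $\pi/(\omega\sqrt{1-6\omega})$. Hence $2T\sim\pi/\omega$.

By \eqref{decay}, both $\log F(T)$ and $\log(FG)$ on $[-T,T]$ are $-(\sqrt2\pi+o(1))/\omega$, uniformly. Since $-F'=(x-\chi)F\le4F$, we have
\[
F(0)^2\le\Psi(x)\le2F(T)+4\int_{-T}^TFG\,dt.
\]
This gives the last assertion of Theorem \ref{front theorem}. \qed

\section{Proof of Theorem \ref{main}}

\subsection{Reduction to the best packing}

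\begin{lemma}\label{multiaffine}
Let $W_1,\dots,W_\kappa$ be independent and almost surely nonzero, with $\E\log^-|1-\zeta W_j|\le C_Y$ for all $\zeta$ and $j$. Let $Q=\sum_Ic_IW^I$, where $I$ ranges over the subsets of $\{1,\dots,\kappa\}$, $W^I=\prod_{i\in I}W_i$, and the constants $c_I$ are not all zero. Then
\[
\E\Bigl|\log|Q|-\log\max_I|c_IW^I|\Bigr|\le(\log2+2C_Y)\kappa.
\]
\end{lemma}

\begin{proof}
Regard $Q$ as a polynomial in $W_{j+1},\dots,W_\kappa$ whose coefficients depend on $W_1,\dots,W_j$. Let $V_j$ be the largest modulus of one of its terms. Then $V_0=\max_I|c_IW^I|$ and $V_\kappa=|Q|$. There are random variables $\alpha_I,\beta_I$, indexed by $I\subset\{j+1,\dots,\kappa\}$ and independent of $W_j$, such that
\[
V_{j-1}=\max_I\max(|\alpha_I|,|\beta_IW_j|),\qquad V_j=\max_I|\alpha_I+\beta_IW_j|.
\]
Clearly $V_j\le2V_{j-1}$.

Choose $I_0$ maximizing $|\alpha_I|$ and $I_1$ maximizing $|\beta_I|$. These indices do not depend on $W_j$, and one of them, say $I$, attains $V_{j-1}$. If $\alpha_I=0$, then $V_j\ge V_{j-1}$. Otherwise we use the inequality $\max(1,|\zeta|)/|1+\zeta|\le2\max(1,|1+\zeta|^{-1})$ to get
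\[
\log(V_{j-1}/V_j)\le\log2+\log^-|1+\beta_IW_j/\alpha_I|.
\]
Summing the last term over the two candidates for $I$ and integrating over $W_j$ gives $\E|\log(V_j/V_{j-1})|\le\log2+2C_Y$. Now sum over $j$.
\end{proof}

Put $\xi_e=(\log|Y_e|-m)/\sigma$. For a weighted digraph $D$, define
\[
M_D(x):=\max_{C\text{ packing}}\sum_{e\in C}(\sqrt\eps\,\xi_e-\eps x).
\]

\begin{proposition}\label{tropical}
Let $D$ be a fixed digraph with i.i.d.\ weights distributed as $Y$. Suppose that its edges are partitioned into $\kappa$ classes, and that every cycle is a union of classes. Then for $0<\eps\le1$ and every smooth compactly supported $\varphi$ on the cylinder,
\[
\E\left|\eps\int\varphi\,d\mathcal N_\eps(Z_D)-\frac1{2\pi}\iint\varphi_{xx}(x,\theta)M_D(x)\,dx\,d\theta\right|\le C\kappa\sqrt\eps,
\]
where $C$ depends only on $\varphi$, $\sigma$ and $C_Y$.
\end{proposition}

\begin{proof}
Let $z=\exp(m+\sigma\sqrt\eps\,x+i\theta)$ and $U(x,\theta)=\sigma^{-1}\sqrt\eps\log|\det(I-Z_D/z)|$. Let $W_j$ be the product of $Y_e/z$ over the $j$th class. Conditioning on all but one factor shows that $W_j$ satisfies the hypothesis of Lemma \ref{multiaffine}. Applying that lemma to \eqref{det} gives $\E|U(x,\theta)-M_D(x)|\le C\kappa\sqrt\eps$, uniformly in $(x,\theta)$. Green's formula in these coordinates reads
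\[
\eps\int\varphi\,d\mathcal N_\eps(Z_D)=\frac1{2\pi}\iint(\varphi_{xx}+\sigma^2\eps\varphi_{\theta\theta})\,U\,dx\,d\theta.
\]
Replace $U$ by $M_D$. The term with $\varphi_{\theta\theta}$ then integrates to zero.
\end{proof}

\subsection{The core}

For the rest of this section, $np=1+\eps$ with $\eps\to0$ and $\eps^3n\to\infty$. The \emph{core} is the largest induced subgraph in which all in- and out-degrees are positive. It contains every cycle. Let $v$ be its number of vertices.

It is convenient to realize $\Gd(n,p)$ as the support of a multigraph with independent Poisson$(q)$ edge multiplicities, where $e^{-q}=1-p$. This does not change the vertex set of the core. Let $v+r$ be the number of edges in the core of the multigraph. Call a core vertex \emph{exceptional} if its total degree in the core is at least $4$.

\begin{lemma}\label{core}
We have $v=(4+\op(1))\eps^2n$ and $r=(4+\op(1))\eps^3n$. The exceptional vertices have total degree $\op(r)$, and with high probability the core has no repeated edge. Given its degree sequence, the core is distributed as a uniform pairing of out-stubs with in-stubs.
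\end{lemma}

\begin{proof}
Theorem \ref{LS} gives the lower bound on $v$. For the upper bound it is then enough to show $\E v\le(4+o(1))\eps^2n$.

Let $s_k$ be the probability that a given vertex starts a self-avoiding directed path of length $k$. Harris's inequality gives $1-s_k\ge(1-ps_{k-1})^n\ge e^{-nqs_{k-1}}$. Since $1-e^{-y}\le y/(1+y/2)$, we get $s_k^{-1}\ge(nqs_{k-1})^{-1}+\frac12$. For $k=\lceil R/\eps\rceil$ with $R$ fixed, this yields $s_k\le(2+o(1))\eps/(1-e^{-R})$.

Walk forward from a core vertex, inside the core, for $k$ steps or until the first repeated vertex. A walk of the second kind exists from a given vertex with probability at most $\sum_{j\le k}jn^{j-1}p^j=O(k^2/n)=o(\eps)$. Do the same backward. If the two walks share an edge, the vertex lies on a cycle of length at most $2k$, which has probability $O(k/n)=o(\eps^2)$. Otherwise the van den Berg-Kesten inequality applies. Thus $\E v/n\le(s_k+o(\eps))^2+o(\eps^2)$, and we let $R\to\infty$.

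The core has vertex set $S$ exactly when two conditions hold. First, the subgraph on $S$ has positive in- and out-degrees. Second, there is no nonempty $S'\subset S^c$ all of whose vertices have in- and out-neighbors in $S\cup S'$. The second condition does not involve the edges inside $S$. So, given $S$ and $r$, the tails and heads of the randomly ordered core edges form two independent uniform surjections $\{1,\dots,v+r\}\to S$. This proves the last assertion. It also shows that the law of $r$ given $S$ is proportional to $q^rb_r^2/(v+r)!$, where $v!\,b_r$ is the number of such surjections.

The Stirling numbers $b_r$ have generating function $\prod_{i\le v}(1-iy)^{-1}$, so they are log-concave in $r$. They satisfy $(r+1)b_{r+1}=\sum_{j=0}^rP_{j+1}b_{r-j}$, where $P_j=\sum_{i\le v}i^j\le v^{j-1}P_1$. Keeping only the first term gives $b_{r-j}\le(r/P_1)^jb_r$. Substituting this back gives
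\[
P_1\le\frac{(r+1)b_{r+1}}{b_r}\le\frac{P_1}{1-2r/v}\qquad(2r<v).
\]
Hence the ratio of the probabilities of $r+1$ and $r$ is decreasing in $r$, and it equals $(1+o(1))qv^3/(4(r+1)^2)$ for $r=o(v)$. It follows that $r=(1+\op(1))\sqrt{qv^3}/2=(4+\op(1))\eps^3n$.

Finally, $j+1$ given edges have a common tail with probability $b_{r-j}/b_r\le(2r/v^2)^j$, and likewise for heads. So the expected number of repeated edges is $O(r^2/v^2)$. The expected number of triples of edges with a common tail or a common head is $O(r^2/v)$. At most $r$ vertices have out-degree at least $2$, and the same holds for in-degree. By independence, the expected number with both properties is at most $r^2/v$. Together these bounds show that the exceptional vertices have expected total degree $O(r^2/v)=o(r)$.
\end{proof}

\subsection{The kernel and its local limit}

From now on we condition on a degree sequence with the asymptotics of Lemma \ref{core}, and we give independent weights to the edges of the pairing. Let $D$ be the core without its isolated cycles. Its edges form $\kappa=(3-o(1))r$ \emph{chains}, which are paths whose endpoints have total degree at least $3$ and whose interior vertices have total degree $2$.

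Contracting each chain to an edge gives a uniform pairing of the stubs at vertices of total degree at least $3$. Let $n_1,\dots,n_\kappa$ count the interior vertices of the chains, and let $n_0$ count the vertices on isolated cycles. For each contracted pairing, every vector $(n_0,\dots,n_\kappa)$ with the prescribed sum $v'=(1-o(1))v$ arises from exactly $v'!$ pairings. So this vector is a uniform composition of $v'$, independent of the contracted pairing. In particular
\begin{equation}\label{isolated}
n_0=\Op(1/\eps)=\op(\eps^2n).
\end{equation}
Moreover, any fixed number of the variables $\eps n_i$ converge to independent exponentials of rate $3$, and their second moments are bounded.

Mark each contracted edge $e$ by $(L_e,\Xi_e)$. Here $L_e$ is $\eps$ times the length of the chain, and $\Xi_e$ is $\sqrt\eps$ times the sum of the variables $\xi$ along it. Next replace each exceptional vertex, of in-degree $i$ and out-degree $j$, by a directed path of $i-1$ merges followed by $j-1$ splits. Give the new edges the mark $(0,0)$. This operation preserves packings. The result is the \emph{kernel} $\K$. It has $r$ splits, $r$ merges and $3r$ edges, and
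\begin{equation}\label{M}
M_D(x)=\max_{C\text{ packing in }\K}\sum_{e\in C}(\Xi_e-xL_e),\qquad \E\sum_e(L_e^2+\Xi_e^2)=O(r).
\end{equation}
Let $\K^*$ be the uniform pairing on $r$ splits and $r$ merges. The kernel is distributed as $\K^*$ conditioned to contain $o(r)$ prescribed pairs. Inserting these pairs one at a time by switchings couples $\K$ and $\K^*$ so that they differ in $o(r)$ edges.

We now describe the local limit. A \emph{forward branch} is an edge together with the tree on the side of its head. With probability $1/3$ the head is a split carrying two further forward branches. With probability $2/3$ it is a merge carrying one forward and one backward branch. A \emph{backward branch} is defined by reversing all directions. All choices are independent, and the edges carry independent marks $(L,\Xi)=(L,\sqrt L\,N)$, with $L$ and $N$ as in Section 3.

Let $\T$ consist of a root edge whose head side is that of a forward branch and whose tail side is that of a backward branch. Let $\T_{\rm s}$ and $\T_{\rm m}$ consist of a root split or a root merge with three independent branches.

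A \emph{local function} is a bounded continuous function of the marked neighborhood of the root with some fixed radius. Explore the pairing from two uniform edges and apply the central limit theorem to the marks. The two neighborhoods converge to those of independent copies of $\T$. Chebyshev's inequality therefore gives
\begin{equation}\label{local}
\frac1{3r}\sum_eg(\K,e)\longrightarrow\E g(\T)\quad\text{in probability}
\end{equation}
for every local function $g$. The same holds for averages over splits or merges, with limits given by $\T_{\rm s}$ and $\T_{\rm m}$. By \eqref{M}, the function $g$ may also grow linearly in the mark of the root edge.

\subsection{Expansion of the kernel}

Let $\partial S$ be the number of edges from a vertex set $S$ to its complement.

\begin{lemma}\label{expansion}
For every $\delta\in(0,1)$ there is $c>0$ such that, with high probability, every vertex set $S$ of $\K$ with $\delta r\le|S|\le(2-\delta)r$ satisfies $\partial S\ge cr$.
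\end{lemma}

\begin{proof}
It suffices to treat $\K^*$. Let $\Gamma(U)$ be the set of heads of edges with tail in $U$, and put $\delta'=\delta^2/104$. We first show that for some $\eta>0$, with high probability, no set $U$ satisfies
\begin{equation}\label{fixed}
\delta'r\le|U|\le(2-\delta')r,\qquad|U\triangle\Gamma(U)|\le\eta r.
\end{equation}

Let $I$ be the set of in-stubs paired with the out-stubs of $U$, and write $|I|=3\gamma r$. Let $\alpha$ be the fraction of splits whose in-stub is in $I$. Let $\beta$ be the empirical law on $\{0,1\}^2$ of the indicators of $I$ at the two in-stubs of a merge. The set $I$ determines $\Gamma(U)$, which leaves $e^{o_\eta(1)r}$ choices for $U$. A given pair $(U,I)$ occurs with probability at most $\binom{3r}{3\gamma r}^{-1}$. Writing $H$ for entropy, the expected number of pairs with given $(\alpha,\beta)$ is thus at most
\[
\exp\bigl(r[H(\alpha)+H(\beta)-3H(\gamma)+o_\eta(1)]+O(\log r)\bigr).
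\]
Subadditivity and concavity give $H(\alpha)+H(\beta)\le3H(\gamma)$. Equality holds only if $\alpha=\gamma$ and $\beta=\mathrm{Bernoulli}(\gamma)^{\otimes2}$.

Counting the out-stubs and the vertices of $U$ gives the constraints
\[
|2\alpha+1-\beta(0,0)-3\gamma|\le2\eta,\qquad\delta'-\eta\le\alpha+1-\beta(0,0)\le2-\delta'+\eta.
\]
In the equality case with $\eta=0$, the first constraint forces $\gamma=\gamma^2$, and the second excludes this. By compactness, the exponent is at most $-c'r$ for some $c'>0$ when $\eta$ is small. There are only polynomially many pairs $(\alpha,\beta)$, so \eqref{fixed} is ruled out.

Now fix an integer $R\ge4/\eta$ and put $c=\min(\eta/2,2^{-R-1}\delta)$. Suppose that $S$ has the stated size and that $\partial S<cr$. Define decreasing sets by $S_0=S$ and $S_{j+1}=S\cap\Gamma(S_j)$. Then $\Gamma(S_j)\setminus S_j\subset\Gamma(S)\setminus S$ has at most $cr$ elements. Also $S_j\setminus\Gamma(S_j)=S_j\setminus S_{j+1}$ has at most $2r/R$ elements for some $j<R$. This $S_j$ satisfies \eqref{fixed} as soon as $|S_R|\ge\delta'r$, which we now prove.

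Put unit mass on every edge. At each step, divide the mass of an edge equally among the out-edges of its head. Let $\pi_j(e)\le2^j$ be the mass on $e$ after $j$ steps. (The same process on the limiting tree is used in \cite{bcs18}.) At the root of $\T$, the variable $\pi_{j+1}$ is distributed as $\pi_j/2$ with probability $2/3$, and as the sum of two independent copies of $\pi_j$ otherwise. Hence $\E\pi_j=1$ and $\E\pi_{j+1}^2=\frac56\E\pi_j^2+\frac23$, so $\E\pi_j^2\le4$. By \eqref{local}, $\sum_e\pi_R(e)^2\le13r$ with high probability.

At least $\delta r$ mass starts on edges with tail in $S$, and at most $2^Rcr\le\delta r/2$ of it leaves $S$ within $R$ steps. The rest ends on the at most $2|S_R|$ edges with tail in $S_R$. The Cauchy-Schwarz inequality gives $(\delta r/2)^2\le26r|S_R|$, as required.
\end{proof}

\subsection{The limit of the best packing}

\begin{proposition}\label{value}
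The function $\Psi$ is nonincreasing, and $M_D(x)/r\to\Phi(x):=\int_x^\infty\Psi(y)\,dy$ locally uniformly, in probability.
\end{proposition}

\begin{proof}
In Steps 1--3 we fix $x<\sqrt2$ and write $w_e=\Xi_e-xL_e$.

\emph{Step 1: an optimal circulation on the tree.} We give every branch a value according to the following rule. If the branch begins with $e$ and continues in two branches of its own direction, with values $A_1$ and $A_2$, its value is $w_e+\max(A_1,A_2)$. Otherwise its value is $w_e+\min(A_1,-A_2)$, where $A_1$ belongs to the continuation of its own direction and $A_2$ to the opposite one.

To construct such values, give the outward branches at depth $k$ independent values with tail function $F_x$, and apply the rule. By \eqref{rde}, these assignments are consistent in $k$, so Kolmogorov's theorem extends them to the infinite tree. Branches pointing toward the root get their values from the same rule. By construction, $\T$ with its values, seen from an endpoint of the root edge and conditioned on the type of that endpoint, is $\T_{\rm s}$ or $\T_{\rm m}$ with its values. The root edge is then a uniform in-edge of its head, or a uniform out-edge of its tail.

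Write $w_e+a_e$ and $w_e+b_e$ for the values of the forward and backward branches that begin with $e$. Put
\[
f_e=\mathbf 1\{a_e+w_e+b_e>0\}.
\]
Consider a split with in-edge $e_0$ and out-edges $e_1,e_2$, whose three branches have values $B,A_1,A_2$. The numbers $-B,A_1,A_2$ are almost surely distinct. By the rule, $1-f_{e_0}$, $f_{e_1}$ and $f_{e_2}$ are the indicators that the respective number is the largest. Thus $f_{e_0}=f_{e_1}+f_{e_2}$. The same holds at merges, so $f$ is a circulation.

At this split, let $\phi$ be the mean of the two largest of $-B,A_1,A_2$. At a merge with forward value $A$ and backward values $B_1,B_2$, let $-\phi$ be the mean of the two largest of $-A,B_1,B_2$. Among three numbers, the mean of the two largest is at least the mean of any one number and the maximum of the other two. Equality holds when the chosen number is the largest. Applying this at both endpoints of $e$ gives
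\[
\phi(e^+)\ge\tfrac12(a_e-b_e-w_e),\qquad\phi(e^-)\le\tfrac12(a_e-b_e+w_e)
\]
when $f_e=1$, and the reverse inequalities when $f_e=0$. Hence
\begin{equation}\label{slack}
(w_e+\nabla\phi(e))^+=f_e(w_e+\nabla\phi(e)).
\end{equation}
Below, expectations without an edge index refer to the root edge of $\T$.

\emph{Step 2: the upper bound.} The number $\nabla\phi^K(e)$ lies between $0$ and $\nabla\phi(e)$. So \eqref{slack} holds for $\phi^K$ with an error of at most $|w_e|$, and with no error if neither endpoint is truncated. Since $f$ is a circulation, the description of $\T$ from its two endpoints gives $\E[f\nabla\phi^K]=0$. Therefore $\E(w+\nabla\phi^K)^+\to\E[wf]$ as $K\to\infty$.

Replace $\phi^K$ by its conditional expectation given the marked tree. By Jensen's inequality, this does not increase $\E(w+\nabla\phi^K)^+$. The new potential is a bounded measurable function of the vertex-rooted marked tree, so it can be approximated in $L^1$ by local functions. Evaluating such a function on $\K$ and using \eqref{dual} and \eqref{local}, we get
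\begin{equation}\label{upper}
M_D(x)/r\le3\E[wf]+\op(1).
\end{equation}

\emph{Step 3: the lower bound.} We show that for every $y\in\R$,
\begin{equation}\label{lower}
M_D(y)/r\ge3\E[(\Xi-yL)f]-\op(1).
\end{equation}
Put $w'_e=\Xi_e-yL_e$. We work on the event $\sum_e(w'_e)^2\le Jr$, which has probability $1-O(1/J)$ by \eqref{M}. Let $\psi$ attain the minimum in \eqref{dual} for these weights, normalized to have median zero. Then
\[
\int_\R\partial\{\psi\le t\}\,dt=\sum_e(\nabla\psi(e))^+\le M_D(y)+\sum_e|w'_e|\le2\sqrt{3J}\,r.
\]
Fix $\delta$ and take $c$ from Lemma \ref{expansion}. If $\psi>K$ at $\delta r$ vertices, or if $\psi<-K$ at $\delta r$ vertices, then the integral is at least $cKr$. So for $K=4\sqrt J/c$, truncation changes $\psi$ at no more than $2\delta r$ vertices. These meet at most $6\delta r$ edges. On each such edge, $(w'_e+\nabla\psi(e))^+$ increases by at most $|w'_e|$. Hence for every $[0,1]$-valued function $\hat f$ on the edges,
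\[
M_D(y)+\sqrt{6\delta J}\,r\ge\sum_e(w'_e+\nabla\psi^K(e))^+\ge\sum_e\hat f_ew'_e-K\sum_u\Bigl|\sum_{e^+=u}\hat f_e-\sum_{e^-=u}\hat f_e\Bigr|.
\]

The conditional expectation of $f$ given the marked tree is still a circulation. Let $\hat f$ be a $[0,1]$-valued local function that approximates it in $L^2$. By \eqref{local}, the right side divided by $r$ converges in probability, and its limit is arbitrarily close to $3\E[w'f]$ when the approximation is good enough. Letting $\delta\to0$ and then $J\to\infty$ proves \eqref{lower}.

\emph{Step 4: identification.} By \eqref{upper} and \eqref{lower}, $M_D(x)/r$ converges in probability to some $\Phi_0(x)$ for every $x<\sqrt2$, and
\[
\Phi_0(y)\ge\Phi_0(x)-(y-x)\,3\E[Lf],\qquad y<\sqrt2.
\]
At the root, $a$, $b$ and the mark are independent. Biasing by $3L$ turns $L$ into the sum of two independent copies of itself, and it does the same to $w$. So \eqref{rde} and \eqref{psi} give $3\E[Lf]=\Psi(x)$. Thus $\Phi_0$ is convex with derivative $-\Psi$, and $\Psi$ is nonincreasing.

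For $x>\sqrt2$, take $f=0$, and let $\phi(u)$ be the supremum of the total weight of a directed path from $u$ in the tree, the empty path included. The expected number of paths with $k$ edges is $O((4/3)^k)$, while $\E e^{xw}=3/(3+x^2/2)<3/4$. So $\phi$ is almost surely finite. It satisfies \eqref{slack}, and Step 2 gives $M_D(x)/r\to0$.

Finally, $M_D/r$ is Lipschitz with constant $\eps(v+r)/r\to1$. Hence the convergence is locally uniform on $\R$ and $\Phi_0(\sqrt2-)=0$. This identifies the limit as $\Phi$.
\end{proof}

\subsection{Conclusion of the proof}

By Theorem \ref{front theorem} and Proposition \ref{value}, $2\Psi$ is the tail function of a probability measure $\nu$, and $\Phi''=\nu/2$. With high probability the core has no repeated edge. On this event, \eqref{det} and \eqref{isolated} show that the nonzero eigenvalues of $Z$ are those of $Z_D$ together with $\op(\eps^2n)$ others.

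Apply Proposition \ref{tropical} conditionally on $D$, with the $\kappa\le3r$ chains as classes. For smooth compactly supported $\varphi$,
\[
\frac\eps r\int\varphi\,d\mathcal N_\eps(Z_D)=\frac1{2\pi}\iint\varphi_{xx}\frac{M_D}r\,dx\,d\theta+\Op(\sqrt\eps)\longrightarrow\frac12\int\varphi\,d(\nu\otimes\mathrm{Unif}).
\]
Since $r/\eps\sim4\eps^2n$, this proves the theorem with vague convergence in place of weak convergence.

It remains to bound the total mass. Let $\Lambda$ be the largest number of edges in a packing of $D$, which bounds the number of nonzero eigenvalues of $Z_D$. For $x<0$ we have $\eps\Lambda|x|\le M_D(x)+\sum_e|\Xi_e|$. Here $\sum_e|\Xi_e|=\Op(r)$ and $\Phi(x)\le(\sqrt2+|x|)/2$. Letting $n\to\infty$ and then $x\to-\infty$ gives $\eps\Lambda/r\le\frac12+\op(1)$. So no mass escapes, and the convergence is weak.

By Theorem \ref{LS} and Lemma \ref{core}, only $\op(\eps^2n)$ core vertices lie outside the largest strongly connected component. Its block therefore has $(2+\op(1))\eps^2n$ nonzero eigenvalues out of $(4+\op(1))\eps^2n$. \qed

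\section{Proof of Theorem \ref{window}}

Put $\eps=n^{-1/3}$. The total mass of $M_i''$ is the largest length $\Lambda_i$ of a packing in $\mathcal C_i$. So $\sum_iM_i''$ is finite by Theorem \ref{GS}.

The diagonal of $Z$ has $\Op(1)$ nonzero entries and is independent of the other entries. The nontrivial components have $\Op(n^{1/3})$ vertices in total, so with high probability none of them contains a nonzero diagonal entry. We may therefore discard the diagonal, after which $\mathcal N_\eps(Z)=\sum_i\mathcal N_\eps(Z_{C_i(n)})$.

By Skorokhod's representation, assume that the convergence in Theorem \ref{GS} is almost sure, and condition on the components. For fixed $i$, the multigraph $C_i(n)$ is eventually isomorphic to $\mathcal C_i$, so it has a bounded number of chains. By the central limit theorem, the marks $(L_e,\Xi_e)$ of its chains converge in distribution to $(L_e,\sqrt{L_e}\,N_e)$, jointly for finitely many $i$. Thus $M_{C_i(n)}\to M_i$ locally uniformly, in distribution.

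Proposition \ref{tropical} now gives joint vague convergence in distribution of $\eps\mathcal N_\eps(Z_{C_i(n)})$ to $M_i''\otimes\mathrm{Unif}$. By \eqref{det}, the total mass of this measure is at most $\Lambda_i+o(1)$, so the convergence is weak.

Finally, the components with $i>I$ contribute mass at most $\eps$ times their total length. By Theorem \ref{GS}, this tends to zero as $n\to\infty$ and then $I\to\infty$. \qed

\end{document}
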